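# On the set of masses bound by a potential in the Choquard–Pekar and polytropic star problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** — We study how the existence of a constrained minimum depends on the mass, for potentials $V$ of arbitrary sign that vanish at infinity in an $L^p$ sense. For the Choquard–Pekar problem in $\mathbb R^N$, $N\ge2$, with kernel $|x|^{-s}$, $0<s<2$, a minimum at mass $\mu$ forces a minimum at every mass $\lambda\ge C\mu$, where $C$ depends only on $N$ and $s$. For the cubic problem on the line this holds with $C=1$. Newtonian polytropes with exponent in $(4/3,2)$ obey no such law: every compact set of positive masses is exactly the set of non-existence for some smooth, rapidly decreasing potential.

*Key-words:* Concentration-compactness, binding, Choquard–Pekar problem, self-decomposable laws, polytropic stars.

## INTRODUCTION

The concentration-compactness method of P. L. Lions [10] reduces the compactness of minimizing sequences to strict inequalities between infima. One of its model problems is

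$$I_\lambda=\inf\Big\{\frac12\int_{\mathbb R^N}|\nabla u|^2+Vu^2\,dx-\frac14\int_{\mathbb R^N}(W*u^2)u^2dx\ :\ u\in H^1,\ \int u^2=\lambda\Big\},\tag{1}$$

which is the Choquard–Pekar problem when $N=3$ and $W=1/|x|$. If $I^\infty_\lambda$ is the infimum for $V\equiv0$, the inequality to be checked is

$$I_\lambda<I_\lambda^\infty .\tag{2}$$

When (2) holds, we say that $V$ *binds* the mass $\lambda$. By [10, Theorem III.1], a nonzero potential $V\le0$ binds all masses, and a potential that is negative somewhere binds all masses beyond a value depending on $V$.

We ask: *does the binding of one mass imply anything about other masses, when nothing else is known about $V$?* One might expect not. The free ground state shrinks as its mass grows, so different masses test $V$ at different length scales, and a sign-changing potential can be prescribed freely at each scale. We obtain three answers.

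- For $W=|x|^{-s}$, $0<s<2$, $N\ge2$, the binding energy per unit mass at $\lambda$ is at least its value at $\mu$ whenever $\lambda\ge C\mu$. The constant $C$ *does not depend on $V$* (section III).
- For $N=1$ and $W=\delta_0$, the binding energy per unit mass is nondecreasing. Hence every potential has a single existence threshold (section II).
- For the star problem of [10], with Newtonian attraction and polytropic exponent in $(4/3,2)$, the masses without a minimum can form *any* compact subset of $(0,\infty)$, for instance a Cantor set (section IV).

We do not know whether $C=1$ is possible in the first case. We show that it would force the Pekar density to be self-decomposable in the sense of P. Lévy [8].

Existence thresholds for local nonlinearities were obtained by N. Ikoma and Y. Miyamoto [6] and by X. Zhong and W. Zou [13]. They assume that $V$ lies below its limit at infinity, in which case a free ground state, when there is one, already gives (2). For sign-changing $V$, the usual rescaling $u\to\theta u$ shows that $I_\lambda/\lambda$ and $I_\lambda^\infty/\lambda$ both decrease, but says nothing about their difference. On metric graphs, gaps in the set of admissible masses do occur (R. Adami, I. Gallo and D. Spitzkopf [1]). We know of no earlier comparison of binding at two masses valid for all potentials.

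Our method is to split a trial function of the smaller mass into trial functions of the larger mass, using translates of the free ground state. Averaging over translates is a familiar way to prove binding; see M. Griesemer, E. H. Lieb and M. Loss [5]. Here no error term can be tolerated, since $V$ may be arbitrarily weak. We therefore adapt the weights of the average to the trial function by a fixed point argument.

## I. A COMPARISON PRINCIPLE

### I.1. Framework.

We treat (1) in two cases:

(A) $N\ge2$ and $W=|x|^{-s}$ with $0<s<2$;

(B) $N=1$ and $W=\delta_0$; we then put $s=1$.

In sections I–III we assume

$$V\in L^{p_1}+L^{p_2},\qquad 1<p_i<\infty,\quad p_i\ge N/2 .\tag{3}$$

Let $D(g,h)=\frac12\int(W*g)h$ and

$$\|g\|^2=D(g,g)=c_{N,s}\int|\hat g(\xi)|^2|\xi|^{s-N}d\xi .\tag{4}$$

The last expression defines $\|g\|\in[0,\infty]$ for all $g\in L^1$, and Minkowski's integral inequality applies to it. On $S=\{u\in H^1:\int u^2=1\}$ we set

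$$\mathcal E_\lambda(u)=\int|\nabla u|^2-\lambda\|u^2\|^2,\qquad e_\lambda(V)=\inf_S\Big\{\mathcal E_\lambda(u)+\int Vu^2\Big\},\qquad e_\lambda=e_\lambda(0).$$

Then $I_\lambda=\frac\lambda2e_\lambda(V)$, and the minima of the two problems differ by a factor $\sqrt\lambda$. The quantity we study is

$$b(\lambda)=e_\lambda-e_\lambda(V)=2(I_\lambda^\infty-I_\lambda)/\lambda\ \ge0.$$

We use the following standard facts.

*a) Compactness.* If $b(\lambda)>0$, all minimizing sequences are relatively compact in $H^1$. In case (A) this is [10, Theorem III.2]. In case (B), suppose a minimizing sequence has weak limit $u$ with $\int u^2=m$. The Brezis–Lieb lemma [3] gives $e_\lambda(V)\ge me_\lambda(V)+(1-m)e_\lambda$. Hence $m=1$, and strong convergence follows.

*b) The free ground state.* The infimum $e_\lambda<0$ is attained at a positive, radial, nonincreasing function $Q$, which lies in every $H^k$ and decays exponentially (see [9], [10], [11]). With $\rho=Q^2$,

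$$-\Delta Q+\kappa^2Q=\lambda(W*\rho)Q,\qquad \kappa^2=\lambda\|\rho\|^2-e_\lambda .\tag{5}$$

We write $Q_a=Q(\cdot-a)$ and $\rho_a=\rho(\cdot-a)$.

*c) Scaling.* We have $e_{t^{2-s}\lambda}(t^2V(t\,\cdot))=t^2e_\lambda(V)$. So in a statement about all $V$ and a given ratio $\lambda/\mu$, we may fix $\lambda$.

*d) Ground state substitution.* Let $\varphi>0$ solve $\Delta\varphi=c\varphi$ with $c$ bounded. By Harnack's inequality and gradient estimates, $\nabla\log\varphi$ is bounded in terms of $N$ and $\sup|c|$. For $v\in H^1$,

$$\int|\nabla v|^2=\int\varphi^2|\nabla(v/\varphi)|^2-\int cv^2 .\tag{6}$$

*e) The linear problem.* Let $\mu>0$ and $0\le\tau\in L^1\cap L^\infty$, $\tau\not\equiv0$. The operator $-\Delta-\mu W*\tau$ has a simple lowest eigenvalue $E<0$. In case (A) this is because $W*\tau\ge c(1+|x|)^{-s}$, and in case (B) because $N=1$. We denote its positive eigenfunction in $S$ by $\psi[\tau]$. If $\tau_n\to\tau$ in $L^1\cap L^\infty$, the potentials converge uniformly. Hence $\psi[\tau_n]\to\psi[\tau]$ in $L^2$, and also locally uniformly by *d)*.

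### I.2. The comparison lemma.

Throughout, $\rho$ refers to the mass $\lambda$, while $\psi[\tau]$ is defined with the parameter $\mu$.

**LEMMA I.1.** — *Let $\psi=\psi[\tau]$, and assume that $\psi^2=\rho*\nu$ for a probability measure $\nu$. For $u\in S$ put*

$$f=\frac{u^2}{\psi^2},\qquad m(a)=\int\rho_af\,dx,\qquad \Gamma=\int\big\|\rho_a\,(f-m(a))\big\|\,d\nu(a).$$

*Then*

$$\mathcal E_\mu(u)+\int Vu^2+b(\lambda)\ \ge\ \mathcal E_\mu(\psi)+\lambda\Gamma^2-\mu\|u^2-\tau\|^2 .\tag{7}$$

*Proof.* — Let $h=u/\psi$. We have $m>0$, $\int m\,d\nu=1$ and $\int\psi^2(|\nabla h|^2+|V|h^2)<\infty$. Hence $v=Q_ah/\sqrt{m(a)}$ belongs to $S$ for $\nu$-almost every $a$. By (5) and (6),

$$\mathcal E_\lambda(v)=e_\lambda+\frac1{m(a)}\int\rho_a|\nabla h|^2-\lambda\|v^2-\rho_a\|^2 .$$

Since $\mathcal E_\lambda(v)+\int Vv^2\ge e_\lambda-b(\lambda)$, we get

$$\int\rho_a(|\nabla h|^2+Vh^2)+b(\lambda)m(a)\ge\lambda\,\frac{\|\rho_a(f-m(a))\|^2}{m(a)} .$$

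Integrating against $\nu$ and using the Cauchy–Schwarz inequality gives

$$\int\psi^2|\nabla h|^2+\int Vu^2+b(\lambda)\ge\lambda\Gamma^2 .\tag{8}$$

Next, (6) with $\varphi=\psi$ gives

$$\mathcal E_\mu(u)=\int\psi^2|\nabla h|^2+E+\mu\|\tau\|^2-\mu\|u^2-\tau\|^2 .$$

The case $u=\psi$ of this identity shows that $E+\mu\|\tau\|^2\ge\mathcal E_\mu(\psi)$. Together with (8), this proves (7). ∎

The lemma leads to a condition on $(\mu,\lambda)$ in which $V$ does not appear:

**(T)** *There is $A<\lambda/\mu$ such that, for every $u\in S$, one can find $\tau$ and a probability measure $\nu$ with $\psi[\tau]^2=\rho*\nu$ and $\|u^2-\tau\|^2\le A\Gamma^2$.*

**COROLLARY I.1.** — *If* (T) *holds, then $b(\lambda)\ge b(\mu)$ for every $V$ satisfying* (3). *The inequality is strict if $V\not\equiv0$ and $e_\mu(V)$ is attained.*

*Proof.* — By (7), every $u\in S$ satisfies

$$\mathcal E_\mu(u)+\int Vu^2+b(\lambda)\ge\mathcal E_\mu(\psi)+(\lambda-A\mu)\Gamma^2\ge e_\mu .$$

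This proves the first claim. Suppose that $u$ is a minimum and $b(\lambda)=b(\mu)$. Then $\mathcal E_\mu(\psi)=e_\mu$ and $\Gamma=0$. Thus $f$ is constant and $|u|=\psi$. The positive function $\psi$ therefore minimizes both with and without $V$. Subtracting the two Euler equations shows that $V$ is constant, so $V\equiv0$ by (3). ∎

## II. THE CUBIC PROBLEM ON THE LINE

### II.1. Main result.

**THEOREM II.1.** — *In case* (B), *let $V\not\equiv0$ satisfy* (3). *Then $b$ is nondecreasing, and there is $\lambda_*\in[0,\infty]$ such that:*

*i) for $\lambda<\lambda_*$, problem* (1) *has no minimum;*

*ii) for $\lambda>\lambda_*$,* (2) *holds and all minimizing sequences are relatively compact in $H^1(\mathbb R)$.*

*Moreover, every minimum $u$ of* (1) *satisfies*

$$\int u^4\,dx\ge\frac1{12}\Big(\int u^2dx\Big)^3 .\tag{9}$$

**REMARK II.1.** — The free soliton gives equality in (9). In the sense of the $L^4$ norm, no potential can spread a ground state more widely than the free soliton of the same mass.

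### II.2. Proof of Theorem II.1.

We prove (T), with $A=1$, for all $\mu<\lambda$. By scaling we take $\lambda=4$, so that $\rho=\frac12\operatorname{sech}^2$. Put $\theta=\mu/4<1$.

For a probability measure $\omega$, let $\tau=\rho*\omega$, $\psi=\psi[\tau]$ and $U=\mu\tau=2\theta\operatorname{sech}^2*\,\omega$. Averaging the inequality $-\partial^2-2\operatorname{sech}^2(\cdot-a)\ge-1$ gives $E=-k^2$ with $0<k\le\sqrt\theta$. The operator $R=(-\partial^2+k^2)^{-1}$ is convolution with $e^{-k|x|}/2k$. Since $\psi=R(U\psi)$,

$$|\psi'|\le\sqrt\theta\,\psi .\tag{10}$$

*Step 1: $\psi^2$ is a mixture of translates of $\rho$.*

Let $\mathcal C_n$ be the cone of functions $\operatorname{sech}^n*\,\sigma$, with $\sigma$ a finite nonnegative measure. For $t\in[0,1]$ we can write

$$t\cosh(x-a)+(1-t)\cosh(x-a')=r_t\cosh(x-a_t),\qquad r_t\ge1.$$

Feynman's parameter formula

$$X^{-m}Y^{-n}=c_{m,n}\int_0^1\frac{t^{m-1}(1-t)^{n-1}\,dt}{(tX+(1-t)Y)^{m+n}}$$

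then gives $\mathcal C_m\cdot\mathcal C_n\subset\mathcal C_{m+n}$. Since $2\operatorname{sech}^3=(-\partial^2+1)\operatorname{sech}$, we also have

$$2R\operatorname{sech}^3=\operatorname{sech}+(1-k^2)R\operatorname{sech}\in\mathcal C_1 .$$

Therefore the operator $Tg=R(Ug)$ maps $\mathcal C_1$ into itself.

Give $H^1$ the scalar product $\int g'h'+k^2gh$. Then $T$ is self-adjoint, $0\le T\le1$, and $\ker(1-T)=\mathbb R\psi$. So $T^n\operatorname{sech}=\operatorname{sech}*\,\sigma_n$ converges in $H^1$, hence uniformly, to $c\psi$. Here $c>0$, because $\int U\psi\operatorname{sech}>0$.

The masses $\sigma_n([a,a+1])$ are consequently bounded uniformly in $n$ and $a$. A vague limit $\sigma$ of a subsequence satisfies $c\psi=\operatorname{sech}*\,\sigma$, and $\sigma$ is finite because $\psi\in L^1$. Thus $\psi\in\mathcal C_1$ and $\psi^2\in\mathcal C_2$. This means that $\psi^2=\rho*\nu$ for a probability measure $\nu$, which is unique since $\hat\rho(\xi)=(\pi\xi/2)/\sinh(\pi\xi/2)>0$.

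*Step 2: The map $\omega\mapsto m\nu$ has a fixed point.*

Fix $u\in S$. The probability measure $m\nu$ can be written as

$$m\nu=\int p_x\,u^2(x)\,dx,\qquad p_x(da)=\frac{\rho(x-a)\,\nu(da)}{\psi^2(x)} .\tag{11}$$

By (10),

$$\rho(1)\,\nu([a-1,a+1])\le\psi^2(a)\le e^{2\sqrt\theta|x-a|}\psi^2(x).$$

Since $\rho(x)\le2e^{-2|x|}$, we get $p_x(\{|a-x|>L\})\le C_\theta e^{-2(1-\sqrt\theta)L}$. Hence, whatever $\omega$ is,

$$(m\nu)(\{|a|>2L\})\le\int_{|x|>L}u^2+C_\theta e^{-2(1-\sqrt\theta)L}\qquad\text{for all }L>0 .$$

The probability measures obeying these bounds form a convex, narrowly compact set.

If $\omega_n\to\omega$ narrowly, then $\tau_n\to\tau$ in $L^1\cap L^\infty$, so $\psi_n^2\to\psi^2$ in $L^1$. Dividing Fourier transforms by $\hat\rho$ and applying Lévy's continuity theorem gives $\nu_n\to\nu$ narrowly. Then $m_n\nu_n\to m\nu$ by (11) and dominated convergence. The Schauder–Tychonoff theorem now provides $\omega$ with $\omega=m\nu$.

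*Step 3: Conclusion.*

For this $\omega$,

$$u^2-\tau=f\,(\rho*\nu)-\rho*(m\nu)=\int\rho_a\,(f-m(a))\,d\nu(a).$$

So $\|u^2-\tau\|\le\Gamma$, and (T) holds. Corollary I.1 and fact *a)* give the monotonicity of $b$, and also *i)* and *ii)* with $\lambda_*=\inf\{\lambda:b(\lambda)>0\}$.

Finally, let $\sqrt\lambda\,v$ be a minimum of (1), and recall that $e_\lambda=-\lambda^2/48$. For $\mu<\lambda$,

$$\frac{\lambda-\mu}2\int v^4\ge e_\mu(V)-e_\lambda(V)\ge e_\mu-e_\lambda=\frac{\lambda^2-\mu^2}{48}.$$

Letting $\mu\to\lambda$ gives (9). ∎

## III. THE CHOQUARD–PEKAR PROBLEM

### III.1. Main result.

**THEOREM III.1.** — *In case* (A) *there is a constant $C=C(N,s)$ such that, for every $V$ satisfying* (3) *and all $\mu>0$, $\lambda\ge C\mu$,*

$$\frac{I_\lambda^\infty-I_\lambda}{\lambda}\ \ge\ \frac{I_\mu^\infty-I_\mu}{\mu}.\tag{12}$$

*If moreover $V\not\equiv0$ and $I_\mu$ is attained, then* (12) *is strict. In that case* (2) *holds, all minimizing sequences for $I_\lambda$ are relatively compact in $H^1$, and $I_\lambda$ is attained.*

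**REMARK III.1.** — Let $\lambda_*$ be the infimum of the masses for which a minimum exists. Then existence and non-existence can alternate only inside $[\lambda_*,C\lambda_*]$. In particular, if minima exist along a sequence of masses tending to $0$, they exist for all masses.

**REMARK III.2.** — The use of mixtures is forced by the problem. Take $N=3$, $s=1$, where the normalized free density $\rho^\lambda$ is unique up to translations [9]. Fix $V\in C_c$ and use the potential $\varepsilon V$. Free minimizing sequences are compact up to translations, so

$$b(\lambda)/\varepsilon\to-\inf_a\int V\rho^\lambda_a\qquad\text{as }\varepsilon\to0_+ .$$

Hence, if (12) holds for a pair $(\mu,\lambda)$ and all potentials, then $\int V\rho^\mu\ge\inf_a\int V\rho^\lambda_a$ for all $V\in C_c$. By the Hahn–Banach theorem, $\rho^\mu=\rho^\lambda*\nu$ for a probability measure $\nu$.

Since $\rho^\lambda$ is a contraction of $\rho^\mu$, such a factorization for all $\lambda>\mu$ is precisely self-decomposability [8]. This property is classical for the logistic density $\frac12\operatorname{sech}^2$ of section II. For the Pekar density, we obtain the factorization only when $\lambda\ge C\mu$.

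In the rest of this section $\lambda=1$, and constants depend only on $N$, $s$ and the fixed function $Q$.

### III.2. The free ground state.

**LEMMA III.1.** — *There is a finite nonnegative measure $\sigma$ on $(0,\infty)$ such that $Q(x)=\int e^{-t|x|^2}d\sigma(t)$.*

The proof uses the positivity of the linearized operator in angular sectors, an idea we take from E. Lenzmann's proof of nondegeneracy [7]. A Gaussian representation of a related object, the polaron path measure, is due to C. Mukherjee and S. R. S. Varadhan [12].

*Proof.* — Write $Q(x)=\gamma(|x|^2)$. By Bernstein's theorem it suffices to show that $(-1)^l\gamma^{(l)}\ge0$ for all $l$. Let $x_1+ix_2=\zeta=|\zeta|e^{i\vartheta}$ and $Z=-(\partial_1+i\partial_2)$. Since $Z\zeta=0$,

$$Z^lQ=(2\zeta)^l(-1)^l\gamma^{(l)}(|x|^2).$$

Let $\mathcal P_l$ be the cone of bounded functions $e^{il\vartheta}\phi$, where $\phi\ge0$ is invariant under rotations of the $(x_1,x_2)$-plane. We must show that $Z^lQ\in\mathcal P_l$.

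Clearly $\mathcal P_j\cdot\mathcal P_k\subset\mathcal P_{j+k}$. Also, $W$ is a mixture of centred Gaussians, and $\int_0^{2\pi}e^{c\cos\vartheta}e^{il\vartheta}d\vartheta>0$ for $c>0$. So if $g\in\mathcal P_l\cap L^1$ is not zero, then $W*g$ lies in $\mathcal P_l$ and is nonzero almost everywhere.

The claim holds for $l=0,1$. Let $l\ge2$, and assume it for all smaller indices. Applying $Z^l$ to (5), we find that $v=Z^lQ$ solves $Lv=g$, where

$$Lv=(-\Delta+\kappa^2-W*\rho)v-2Q\,W*(Qv),$$

$$g=\sum_{\substack{i+j+k=l\\ i,j,k<l}}\frac{l!}{i!\,j!\,k!}\,\big(W*(Z^iQ\,Z^jQ)\big)Z^kQ\ \in\mathcal P_l .$$

Since $\gamma$ is not a polynomial, $\gamma'\gamma^{(l-1)}\not\equiv0$. The term $(i,j,k)=(1,l-1,0)$ therefore shows that $g\ne0$ almost everywhere.

Write $v=e^{il\vartheta}\phi$ with $\phi$ real, and put $v_\pm=e^{il\vartheta}\phi^\pm$. The smooth function $v$ vanishes on the boundary of $\{\pm\phi>0\}$, so $v_\pm\in H^1$. The real and imaginary parts of $v_-$ are orthogonal to $Q$. Since $Q$ is a constrained minimum, $\langle Lv_-,v_-\rangle\ge0$. Moreover,

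$$\langle Lv_+,v_-\rangle=-2\langle W*(Qv_+),Qv_-\rangle\le0.$$

Thus $\int|g|\phi^-=\langle Lv_+,v_-\rangle-\langle Lv_-,v_-\rangle\le0$, and so $\phi^-=0$. ∎

**LEMMA III.2.** — *There are $\delta,B>0$ such that $\hat\rho$ is holomorphic near the tube $|\eta|\le2\delta$ and satisfies there*

$$|\hat\rho(\xi+i\eta)|\ge B^{-1}e^{-B|\xi|}.\tag{13}$$

*Proof.* — By Lemma III.1, $\hat Q$ is positive and radially decreasing. Write $\hat Q(\xi)=e^{-\ell(|\xi|)}$. Equation (5) becomes

$$(|\xi|^2+\kappa^2)\hat Q(\xi)=c\iint|\xi_1+\xi_2|^{s-N}\hat Q(\xi_1)\hat Q(\xi_2)\hat Q(\xi-\xi_1-\xi_2)\,d\xi_1d\xi_2 .$$

For $|\xi|=3t\ge3$, restrict the integral to $|\xi_j-\xi/3|\le\frac12$, $j=1,2$. This gives

$$\ell(3t)\le3\ell(t+1)+C\log(t+1).$$

With $t_n=3^n+\frac32$ we obtain $\ell(t_{n+1})\le3\ell(t_n)+C(n+1)$, hence $\ell(t_n)\le C3^n$. So $\hat Q$, and then $\hat\rho=c\,\hat Q*\hat Q$, are bounded below by $e^{-C(1+|\xi|)}$ on $\mathbb R^N$.

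Since $\rho$ decays exponentially, $\hat\rho$ is holomorphic in a tube. For $|\xi|\le2$, (13) follows by continuity if $\delta$ is small.

Now let $|\xi|\ge2$ and $|\eta|\le2\delta\le1$. The function $\rho=Q^2$ is also a Gaussian mixture. Hence $\hat\rho(\xi+i\eta)=F(X+iY)$, where $F$ is the Laplace transform of a probability measure on $(0,\infty)$ and

$$X=|\xi|^2-|\eta|^2\ge\tfrac34|\xi|^2,\qquad |Y|=2|\xi\cdot\eta|\le4\delta|\xi| .$$

Since $\log F$ is convex and $F(0)=1$, the lower bound on $\mathbb R^N$ gives

$$\frac{|F'(X)|}{F(X)}\le\frac{-\log F(X)}X\le\frac C{\sqrt X}.$$

Therefore $|F(X+iY)-F(X)|\le|Y||F'(X)|\le C\delta F(X)$. For small $\delta$ we conclude that $|F(X+iY)|\ge\frac12F(X)\ge\frac12\hat\rho(\xi)$. ∎

### III.3. Deconvolution.

Put $M=B+1$ and $r=NM$. For a smooth function $g$ and a weight $w>0$, let

$$[g]_w=\sum_{n\ge0}\frac{r^n}{n!}\max_{|\alpha|=n}\ \sup_{\mathbb R^N}\frac{|\partial^\alpha g|}{w}.$$

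Leibniz's formula gives $[g_1g_2]_{w_1w_2}\le[g_1]_{w_1}[g_2]_{w_2}$.

**LEMMA III.3.** — *There is $\varepsilon\in(0,1)$ with the following property. If $0<w\in L^1$ and $[w]_w\le1+\varepsilon$, then $|\nabla\log w|\le1$, and $w=\rho*\nu$ for a function $\nu$ with $|\nu-w|\le w/2$.*

*Proof.* — The term $n=1$ of $[w]_w$ gives $|\nabla\log w|\le\varepsilon$.

Let $P(\xi)=\prod_j\cosh(M\xi_j)$, and decrease $\delta$ so that $2\delta M\le\pi/4$. Then $|P(\xi+i\eta)|\ge ce^{M|\xi|}$ in the tube. By (13), $1/(\hat\rho P)$ is holomorphic and $O(e^{-|\xi|})$ there. Shifting contours shows that it is the Fourier transform of a real function $\Lambda$ with $|\Lambda(x)|\le Ce^{-\delta|x|}$ and $\int\Lambda=1$.

Expand $P(\xi)=\sum p_\alpha(i\xi)^\alpha$. The $p_\alpha$ are real, $p_0=1$ and $|p_\alpha|\le M^{|\alpha|}/\alpha!$. Since $\sum_{|\alpha|=n}1/\alpha!=N^n/n!$, the series $\tilde w=\sum p_\alpha\partial^\alpha w$ converges in $L^1$, and $|\tilde w-w|\le\varepsilon w$.

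Put $\nu=\Lambda*\tilde w$. Then $\hat\nu=\hat w/\hat\rho$, and

$$|\nu-w|\le w\int|\Lambda(y)|\big((1+\varepsilon)e^{\varepsilon|y|}-1\big)dy .$$

The last integral is at most $\frac12$ for small $\varepsilon$. ∎

**LEMMA III.4.** — *There is $\eta>0$ such that, if $\psi>0$ solves $\Delta\psi=c\psi$ in $\mathbb R^N$ with $[c]_1\le\eta^2$, then $w=\psi^2$ satisfies $[w]_w\le1+\varepsilon$.*

*Proof.* — Let $a_n=\max_{|\alpha|=n}\sup|\partial^\alpha\psi|/\psi$ and $c_n=\max_{|\alpha|=n}\sup|\partial^\alpha c|$. Since $|c|\le\eta^2$, Harnack's inequality holds for $\psi$ on balls of radius $1/\eta$, with a constant depending only on $N$. The interior gradient estimate for $\partial^\alpha\psi$ on these balls gives

$$a_{n+1}\le C\Big(\eta\,a_n+\eta^{-1}\sum_{k=0}^n\binom nk c_k\,a_{n-k}\Big),\qquad a_0=1 .$$

So the partial sums $S_n$ of $[\psi]_\psi$ satisfy $S_{n+1}\le1+2Cr\eta\,S_n$. For small $\eta$ this yields $[w]_w\le[\psi]_\psi^2\le(1-2Cr\eta)^{-2}\le1+\varepsilon$. ∎

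### III.4. Proof of Theorem III.1.

By scaling, Corollary I.1 and fact *a)*, it suffices to prove (T) for $\lambda=1$ and all small $\mu$. Fix $u\in S$. No constant below depends on $u$ or $\mu$.

*Step 1: Choice of $\tau$.*

Let $G$ be the standard Gaussian density and $\tilde G=e^{-|x|^2/4}$. Cauchy's estimates on polydiscs of radius $2r$ show that $C_0=2[G]_{\tilde G}$ is finite. Put $H_+=e^{|x|}\tilde G$, $H_-=e^{-|x|}G$, and

$$\mathcal K=\{\tau\in C^\infty:\ \tau\ge H_-*u^2,\ \ [\tau]_{H_+*u^2}\le C_0\}.$$

This set is convex and contains $G*u^2$. It is compact in $L^1\cap L^\infty$, by Ascoli's theorem and the domination by $C_0H_+*u^2$.

For $\tau\in\mathcal K$ we have $[W*\tau]_1\le C_1:=C_0\sup(W*H_+)$, and hence $|E|\le\mu C_1$. Assume that $2\mu C_1\le\eta^2$. Then Lemmas III.4 and III.3 apply to $w=\psi[\tau]^2$ and give

$$w=\rho*\nu,\qquad\nu\ge w/2,\qquad[w]_w\le2,\qquad w(x)\le e^{|x-y|}w(y).\tag{14}$$

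In particular $\nu$ is a probability density. With $f=u^2/w$, define

$$\Phi(\tau)=w\,(G*f),\qquad\text{that is,}\qquad\Phi(\tau)(x)=\int G(x-y)\frac{w(x)}{w(y)}u^2(y)\,dy .$$

By (14), $\Phi(\tau)\ge H_-*u^2$ and $w\,(\tilde G*f)\le H_+*u^2$. It follows that

$$[\Phi(\tau)]_{H_+*u^2}\le[w]_w\,[G*f]_{\tilde G*f}\le C_0 .$$

So $\Phi$ maps $\mathcal K$ into itself. It is continuous for the $L^1$ norm, by fact *e)* and dominated convergence. Schauder's theorem gives $\tau\in\mathcal K$ with $\Phi(\tau)=\tau$, that is,

$$u^2-\tau=\int G(y)\ w\,\big(f-f(\cdot-y)\big)\,dy .\tag{15}$$

*Step 2: Estimate of $u^2-\tau$.*

If $\phi$ is smooth and supported in a ball of radius $1$, then

$$\|\phi g\|\le C\|\phi\|_{C^N}\|g\| .\tag{16}$$

Indeed, with $\beta=(N-s)/2$, formula (4) gives $\|\phi g\|_{H^{-\beta}}\le C\|\phi\|_{C^N}\|g\|$. For functions supported in a unit ball, the $H^{-\beta}$ norm also bounds the Fourier transform pointwise on $\{|\xi|\le1\}$. Since $|\xi|^{s-N}$ is integrable on that set, (16) follows.

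Choose $\chi\in C_c^\infty(B_1)$ with $\int\chi=1$, and let $\chi_a=\chi(\cdot-a)$. For $z\in\mathbb R^N$, the function $\chi_aw\,(f(\cdot-z)-m(a))$ is a translate of $\phi\,\rho_a(f-m(a))$, where

$$\phi(x)=\frac{\chi(x+z-a)\,w(x+z)}{\rho(x-a)} .$$

On the support of $\phi$ we have $|x+z-a|\le1$ and $|x-a|\le1+|z|$. The derivatives of $\rho$ are bounded and $\log\rho$ is Lipschitz. Together with (14), this gives $\|\phi\|_{C^N}\le Ce^{C|z|}w(a)$. Applying (16) with $z=0$ and with $z=y$, and subtracting, we get

$$\big\|\chi_aw\,(f-f(\cdot-y))\big\|\le Ce^{C|y|}\,w(a)\,\big\|\rho_a(f-m(a))\big\| .$$

Now integrate in $a$, using $\int\chi_a\,da=1$ and $w\le2\nu$. We obtain

$$\|w\,(f-f(\cdot-y))\|\le Ce^{C|y|}\,\Gamma .$$

By (15), $\|u^2-\tau\|\le C_2\Gamma$. So (T) holds as soon as $2\mu C_1\le\eta^2$ and $\mu C_2^2<1$. ∎

## IV. POLYTROPIC STARS

### IV.1. The problem and the result.

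Let $\frac43<q<2$, and let $V$ be continuous on $\mathbb R^3$ with limit $0$ at infinity. As in [10, section II.4], we consider

$$J_\lambda=\inf\Big\{\mathcal F(u)+\int Vu\ :\ 0\le u\in L^1\cap L^q,\ \int u=\lambda\Big\},\qquad\mathcal F(u)=\frac1q\int u^q-\frac12\iint\frac{u(x)u(y)}{|x-y|}\,dxdy .$$

Let $J_\lambda^\infty$ be the infimum for $V\equiv0$, and put $J_0=0$. By [10], $J_\lambda\le J_\alpha+J^\infty_{\lambda-\alpha}$ for $0\le\alpha<\lambda$. Condition (S.1) of [10] is that all these inequalities are strict. It implies that a minimum exists [10, Theorem II.3].

The free problem is classical (see [2], [4]). Its minima are the translates of a radial Lane–Emden density $U_\lambda$, which is a rescaling of $U_1$. The support of $U_\lambda$ is a ball of radius $R_\lambda$, and

$$U_\lambda^{q-1}=\Big(U_\lambda*\frac1{|x|}-\frac\lambda{R_\lambda}\Big)_+,\qquad R_\lambda=R_1\lambda^{\frac{q-2}{3q-4}},\qquad J^\infty_\lambda=-c\,\lambda^{\frac{5q-6}{3q-4}},\quad c>0.\tag{17}$$

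In particular $J^\infty$ is strictly subadditive. Free minimizing sequences are relatively compact in $L^1\cap L^q$ up to translations [10, Theorem II.1].

**THEOREM IV.1.** — *i) The set $\{\lambda:J_\lambda=J_\lambda^\infty\}$ equals $(0,\infty)$ if $V\ge0$. Otherwise it is a compact, possibly empty, subset of $(0,\infty)$.*

*ii) For every compact $K\subset(0,\infty)$ there is $V\in\mathcal S(\mathbb R^3)$ with the following properties. If $\lambda\in K$, then $J_\lambda=J_\lambda^\infty$ and there is no minimum. If $\lambda\notin K$, then* (S.1) *holds and there is a minimum.*

**REMARK IV.1.** — The contrast with Theorem III.1 comes from the surface of the star. Step 3 below shows that a star carries too much mass near its surface to be a mixture of smaller stars with masses in $K$. Compare Remark III.2.

### IV.2. Proof of Theorem IV.1.

*Step 1: Proof of i).*

The case $V\ge0$ is clear. The function $\lambda\mapsto J_\lambda$ is an infimum of continuous functions, so $\{J_\lambda<J_\lambda^\infty\}$ is open. Suppose that $V<0$ on a ball. For large $\lambda$, a translate of $U_\lambda$ fits into this ball. For small $\lambda$, a multiple of a fixed density in the ball gives $J_\lambda\le-c\lambda+C\lambda^q$, whereas $J^\infty_\lambda=o(\lambda)$. In both cases $J_\lambda<J_\lambda^\infty$.

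*Step 2: If $V=o(1/|x|)$ and $J_\lambda<J_\lambda^\infty$, then (S.1) holds.*

Suppose that $J_\lambda=J_\alpha+J^\infty_{\lambda-\alpha}$ with $0<\alpha<\lambda$. Then (S.1) holds at the mass $\alpha$. Indeed, if $J_\alpha=J_\beta+J^\infty_{\alpha-\beta}$ with $\beta<\alpha$, strict subadditivity would give $J_\lambda>J_\beta+J^\infty_{\lambda-\beta}$, which is impossible. So $J_\alpha$ has a minimum $u$.

Test $J_\lambda$ with $u+U_{\lambda-\alpha}(\cdot-y)$, and use $(a+b)^q-a^q-b^q\le q\,ab^{q-1}$. For large $|y|$,

$$J_\lambda\le J_\alpha+J^\infty_{\lambda-\alpha}+C\int_{B(y,R_{\lambda-\alpha})}u-\frac c{|y|}+o\Big(\frac1{|y|}\Big),\qquad c>0 .$$

The integral is an integrable function of $y$, so it is $o(1/|y|)$ along some sequence $|y|\to\infty$. This is a contradiction.

*Step 3: Separation of one mass from $K$.*

Fix $\mu\notin K$. Let $B$ be the closed ball of radius $R_\mu$ centred at $0$. Put $\sigma_{\lambda,y}=U_\lambda(\cdot-y)/\lambda$, and consider the compact set

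$$\Sigma=\{(\lambda,y):\lambda\in K,\ |y|\le R_\lambda+R_\mu\}.$$

We construct $V_0\in C_c^\infty$ such that

$$V_0\ge0\text{ outside }B,\qquad\int V_0\,\sigma_{\mu,0}<0<\int V_0\,\sigma_{\lambda,y}\quad\text{for all }(\lambda,y)\in\Sigma .\tag{18}$$

Let $n=1/(q-1)$. By (17), $U_\lambda(x)$ is comparable to $(R_\lambda-|x|)_+^n$, uniformly for $\lambda$ in compact sets. The shell $A_t=\{R_\mu-t<|x|<R_\mu\}$ therefore satisfies $\int_{A_t}\sigma_{\mu,0}\ge ct^{n+1}$.

Let $\Sigma_0\subset\Sigma$ consist of the pairs with $|y|+R_\lambda\le R_\mu$. Since $\mu\notin K$ and $\lambda\mapsto R_\lambda$ is injective, there is $d>0$ such that $R_\lambda\le R_\mu-d$ on $\Sigma_0$.

Take $(\lambda,y)\in\Sigma_0$, $t<d/2$ and $x\in A_t\cap B(y,R_\lambda)$. Then $|x|,|y|\ge d/2$ and $R_\lambda-|x-y|\le t$. The angle $\varphi$ between $x$ and $y$ satisfies

$$2|x||y|(1-\cos\varphi)\le(R_\mu-|y|)^2-(|x|-|y|)^2\le2R_\mu t .$$

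So $A_t\cap B(y,R_\lambda)$ has volume $O(t^2)$, and $\int_{A_t}\sigma_{\lambda,y}\le Ct^{n+2}$ on $\Sigma_0$. We can thus fix $t$ and $\beta>0$ such that

$$\int_{A_t}\sigma_{\lambda,y}<\beta<\int_{A_t}\sigma_{\mu,0}\qquad\text{on }\Sigma_0 .$$

Let $B'\supset B$ be a ball containing the supports of all $\sigma_{\lambda,y}$ with $(\lambda,y)\in\Sigma$. The continuous function $(\lambda,y)\mapsto\int_{B'\setminus B}\sigma_{\lambda,y}$ is positive on $\Sigma\setminus\Sigma_0$. By compactness,

$$\beta1_{B'}-1_{A_t}+L\,1_{B'\setminus B}$$

satisfies (18) for large $L$. The densities involved are uniformly bounded. So a close $L^1$ approximation in $C_c^\infty$, chosen nonnegative outside $B$, also satisfies (18).

*Step 4: For small $\varepsilon>0$, the potential $\varepsilon V_0$ binds no mass in $K$.*

Suppose instead that $\varepsilon_kV_0$ binds $\lambda_k\in K$, with $\varepsilon_k\to0$ and $\lambda_k\to\lambda\in K$. By Step 2 there are minima $u_k$, and necessarily $\int V_0u_k<0$. The sequence $(\lambda/\lambda_k)u_k$ is minimizing for $J_\lambda^\infty$. After extraction, $u_k(\cdot+y_k)\to U_\lambda$ in $L^1\cap L^q$ for some points $y_k$.

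The Euler equation is

$$u_k^{q-1}=\Big(u_k*\frac1{|x|}-\varepsilon_kV_0-\theta_k\Big)_+ .\tag{19}$$

Integrating it against $u_k$ and comparing with (17) gives $\theta_k\to\lambda/R_\lambda>0$. Hence $u_k^{q-1}\le u_k*|x|^{-1}$ for large $k$.

By the Hardy–Littlewood–Sobolev inequality, a bound in $L^p$ with $q\le p<\frac32$ then yields a bound in $L^{\tilde p}$, where

$$\frac1{\tilde p}=\frac1{q-1}\Big(\frac1p-\frac23\Big).$$

Since $\frac65<q<2$, each such step lowers $1/p$ by at least a fixed positive amount. A bound with $p=\frac32$ gives all finite exponents, and a bound with $p>\frac32$ gives $L^\infty$. So $(u_k)$ is bounded in $L^\infty$.

The Newtonian potentials of $u_k(\cdot+y_k)$ therefore converge uniformly to that of $U_\lambda$, which equals $\lambda/|x|$ for $|x|\ge R_\lambda$. By (19), $u_k$ is supported in $B(y_k,R_\lambda+o(1))$. This support meets $B$, because $\int V_0u_k<0$. After a further extraction, $y_k\to y$ with $(\lambda,y)\in\Sigma$, and $\int V_0\,\sigma_{\lambda,y}\le0$. This contradicts (18).

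*Step 5: Conclusion.*

By Steps 3 and 4 and continuity in $\mu$, the set $(0,\infty)\setminus K$ is a countable union of compact intervals $T_i$ with the following property. There is $V_i\in C_c^\infty$ which binds no mass in $K$ and satisfies $\int V_iU_\mu<0$ for all $\mu\in T_i$.

Let $B(0,r_i)$ contain the supports of $V_i$ and of all $U_\mu$ with $\mu\in T_i$. Choose points $z_i$ so that the balls $B(z_i,r_i)$ are disjoint and form a locally finite family. Choose $c_i>0$ with $\sum c_i\le1$, small enough that

$$V'=\sum_ic_iV_i(\cdot-z_i)\in\mathcal S(\mathbb R^3).$$

Let $u$ have mass $\lambda\in K$. Then $\mathcal F(u)+\int V'u$ is a convex combination of $\mathcal F(u)$ and the numbers $\mathcal F(u)+\int V_i(\cdot-z_i)u$. It is therefore at least $J_\lambda^\infty$.

Finally, let $V=V'+V''$, where $V''\in\mathcal S(\mathbb R^3)$ is positive everywhere. We take $V''$ so small on each $B(z_i,r_i)$ that $\int VU_\mu(\cdot-z_i)<0$ for all $\mu\in T_i$.

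Every mass outside $K$ is then bound, and it satisfies (S.1) by Step 2. For $\lambda\in K$, every admissible $u$ satisfies

$$\mathcal F(u)+\int Vu>J_\lambda^\infty\ge J_\lambda .$$

Hence $J_\lambda=J_\lambda^\infty$, and the infimum is not attained. ∎
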